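# Sparse Additive Ordinary Differential Equations: Counterexamples to a Consistency Theorem and a Short Proof of a Corrected Version

Claude

*Autonomous unpublished manuscript*

Wu, Lu, Xue, and Liang (2014) fit sparse additive ordinary differential equation (ODE) models by smoothing the data and then applying the adaptive group LASSO. Their main theorem asserts consistent selection and the optimal nonparametric rate. We show that it is false as printed. Its assumptions allow two different networks to generate the same data, and they allow so many knots in the smoother that the rate fails even for one gene. We then prove both conclusions for the same estimator under three added assumptions: limits on the knots and penalty of the smoother, Lipschitz components, and a restrictive identifiability condition on the design. We also require either a larger lower limit for the adaptive penalty or an irrepresentable condition. With the latter, all the printed LASSO penalties are covered. The proof is short because the Euclidean norm of the whole regression error is already of the target order, so one deterministic inequality handles both LASSO steps.

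KEY WORDS: Adaptive group LASSO; Concurvity; Dynamic systems; Null space property; Penalized splines; Variable selection.

## 1. INTRODUCTION

A gene regulatory network records which genes control the rate of change of which others. To allow nonlinear effects among many genes, Wu et al. (2014) replaced the linear ODEs of Lu et al. (2011) by the system

$$X_k'(t)=\mu_k+\sum_{j=1}^p f_{kj}(X_j(t)),\qquad t\in[t_0,T],\quad k=1,\dots,p, \tag{1.1}$$

where few of the $f_{kj}$ in each equation are nonzero. A single trajectory is observed with noise:

$$Y_j(t_i)=X_j(t_i)+\varepsilon_j(t_i),\qquad i=1,\dots,n. \tag{1.2}$$

Their estimator combines two-stage ODE fitting (Varah 1982) with the group and adaptive LASSO (Yuan and Lin 2006; Zou 2006), following the treatment of additive regression by Huang, Horowitz, and Wei (2010). Henderson and Michailidis (2014) proposed a related method. Chen, Shojaie, and Witten (2017) and Dai and Li (2022) proved selection consistency for different estimators, based on the integrated equation. The first of these is the closest later work. It notes that concurvity (Buja, Hastie, and Tibshirani 1989) must be excluded, and it assumes eigenvalue and irrepresentable conditions. The limits of identification from one trajectory are also known (Qiu et al. 2021; Scholl et al. 2023).

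Theorem 3 of Wu et al. has no identifiability assumption, and it cannot be proved at its printed strength: Theorem 1 below refutes it in two ways. Theorem 2 is a corrected version. It adds conditions on the smoother, a Lipschitz condition, and a design condition, each of which has a counterpart used without statement in the original proof. It also needs either a larger adaptive penalty or an irrepresentable condition. We are not aware of an earlier correction or of another proof for this estimator.

The original argument uses a maximal inequality for the dependent smoothing errors, integration by parts against boundary weights, pointwise expansions for penalized splines, and a bound on the number of selected groups from Wei and Huang (2010). It then refers to Huang, Horowitz, and Wei (2010) for the adaptive step. We need none of these. Wu et al. assume that the trajectories have about three times the smoothness of the components. A suitably tuned derivative estimate therefore already converges at the rate claimed for the components, and Cauchy–Schwarz controls its correlation with all $p$ groups at once.

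The LASSO tools are not new. Measuring noise only by its norm is standard in compressed sensing (Candès, Romberg, and Tao 2006; see also Chinot, Löffler, and van de Geer 2020). Our design condition is a group form of the robust null space property (Foucart and Rauhut 2013; Ranjan and Vidyasagar 2016), a close relative of the compatibility condition (van de Geer and Bühlmann 2009). Treating both steps as one weighted LASSO follows van de Geer, Bühlmann, and Zhou (2011), and the irrepresentable case uses the witness argument of Wainwright (2009).

Section 2 recalls the estimator and Section 3 states the results. Section 4 gives the examples, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2. PSEUDO-SPARSE ADDITIVE MODEL AND THE ESTIMATOR

Fix an equation $k$, write $f_j=f_{kj}$, and let $S=\{1,\dots,q\}$ index the nonzero components. The states take values in a compact interval $I$, which Wu et al. take to be $[t_0,T]$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, and $\|g\|_n^2=n^{-1}\sum_i g(t_i)^2$.

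### 2.1 Step I. Smoothing

The estimate $\hat X_j$ minimizes

$$\sum_{i=1}^n\{Y_j(t_i)-s(t_i)\}^2+\lambda_j\|s''\|_2^2 \tag{2.1}$$

over splines $s$ of degree $\nu$ with $K_j$ interior knots. Put $H_i=\hat X_k'(t_i)$, and let $\hat X_{ji}$ be the point of $I$ nearest to $\hat X_j(t_i)$. This convention makes the next step well defined and never increases the error.

### 2.2 Step II. Spline Expansion

Let $\phi=(\phi_1,\dots,\phi_m)^T$ be the B-spline basis of degree $l\ge1$ on $I$, normalized to sum to one. Its knots are quasi-uniform, meaning that the ratios of the gaps are bounded. Define

$$\psi_j(x)=\sqrt m\,\Big\{\phi(x)-\frac1n\sum_{i=1}^n\phi(\hat X_{ji})\Big\}.$$

The $j$th component is modeled as $\psi_j^Tb_j$, so $\sqrt m\,b_j$ is the coefficient vector of Wu et al. Given a weight function $d$, let $W_j$ have rows $\{d(t_i)/n\}^{1/2}\psi_j(\hat X_{ji})^T$. Let $W=(W_1,\dots,W_p)$, and let $y$ have entries $\{d(t_i)/n\}^{1/2}(H_i-\bar H)$.

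### 2.3 Steps III and IV. Group LASSO and Adaptive Group LASSO

After division by $n$, both criteria of Wu et al. have the form

$$\|y-Wb\|^2+\sum_{j=1}^p v_j\|b_j\|. \tag{2.2}$$

Step III takes $d=d_{k1}$ and $v_j=\lambda_{k1}\sqrt m/n$, and returns a minimizer $\tilde b$. Step IV takes $d=d_{k2}$ and $v_j=\lambda_{k2}/(n\|\tilde b_j\|)$, and returns a minimizer $\hat b$. An infinite $v_j$ forces $\hat b_j=0$. The estimates are $\hat f_j=\psi_j^T\hat b_j$. Step V of Wu et al. plays no part in their theorem.

Because $\psi_j^T\mathbf 1=0$, every minimizer satisfies $\mathbf 1^Tb_j=0$. We restrict coefficient vectors to this subspace unless we say otherwise.

## 3. THEORETICAL RESULTS

Assumptions A and B are those of Wu et al. Constants do not depend on $n$, but $p$ may.

**Assumption A.**

- (A1) The knots in (2.1) are quasi-uniform, and ratios of adjacent gaps tend to one.
- (A2) $K_j\sim cn^\vartheta$ with $1/(2\nu+3)\le\vartheta<1$, and $\lambda_j=O(n^{\nu/(2\nu+3)})$.
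- (A3) $X_j\in C^{\nu+1}[t_0,T]$, with $\nu\ge2$.
- (A4) $(K_j+\nu-1)(\tilde c\lambda_j/n)^{1/4}<1$ for a constant $\tilde c$.
- (A5) The $t_i$ are iid, with a $C^1$ density bounded away from zero and infinity.

**Assumption B.**

- (B1) $l+1\ge\varrho$, where $\varrho=r+\zeta>1/2$, $r\ge0$ is an integer, and $0<\zeta\le1$.
- (B2) $q$ is fixed, and $\|f_j\|_2\ge c_f>0$ for $j\in S$.
- (B3) The errors of each gene are iid, centered, sub-Gaussian, and independent of the times.
- (B4) $\mathrm E f_j(X_j(t_1))=0$, and $f_j^{(r)}$ is Hölder of order $\zeta$.
- (B5) $\nu\ge3\varrho$.
- (B6) The weights $d_{k1},d_{k2}$ take values in $[0,1]$, are $C^1$, and vanish at $t_0$ and $T$.

Put $L=\log(pm)$, and write $a_n\ll a_n'$ when $a_n/a_n'\to0$. The tuning conditions of their Theorem 3 amount to

$$m\asymp n^{1/(2\varrho+1)},\qquad \lambda_{k1}\asymp\sqrt{nL}, \tag{3.1}$$

$$\sqrt{mL}\ll\lambda_{k2}=O(\sqrt n), \tag{3.2}$$

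and its conclusion is

$$\mathrm P\big(\{j:\hat f_j\ne0\}=S\big)\to1,\qquad \sum_{j\in S}\|\hat f_j-f_j\|_2^2=O_p\big(n^{-2\varrho/(2\varrho+1)}\big). \tag{3.3}$$

The printed selection statement has $\hat f_{kj}-f_{kj}$ where $\hat f_{kj}$ is meant. Both counterexamples refute the rate, so neither depends on this misprint.

**Theorem 1.** Assumptions A and B, with (3.1) and (3.2), do not imply (3.3).

(i) Two systems with $p=2$ satisfy these assumptions and give the same law to the data, yet have different sets $S$ and different functions $f_1$. No estimator is selection consistent in both, and none is $L^2$ consistent in both.

(ii) There is a system with $p=q=1$, $\varrho=2$, and $\nu=6$ that satisfies these assumptions and for which the rate in (3.3) fails whenever $1/15<\vartheta<2/15$.

The corrected theorem uses the following additions.

**Assumption C.**

- (C1) $K_j^3=O(m)$ and $\lambda_jK_j^3=O(\sqrt{nm})$ for $j\in S\cup\{k\}$.
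- (C2) The $f_j$, $j\in S$, are Lipschitz.
- (C3) There are constants $\tau,B\ge1$ and $0\le\gamma<1$ such that, with probability tending to one, the matrices $W$ of both steps satisfy $\max_{j\notin S}\|W_j\|\le B$ and, for all $b$,

$$\sum_{j\in S}\max\{\|b_j\|,\|\psi_j^Tb_j\|_2\}\le\tau\|Wb\|+\gamma\sum_{j\notin S}\|b_j\|. \tag{3.4}$$

**Theorem 2.** Suppose that Assumptions A, B, and C and (3.1) hold, that $mL=o(n)$, and that $0<\lambda_{k2}=O(\sqrt{nm})$. Suppose also that one of the following holds.

(a) $\lambda_{k2}\gg m\sqrt L$.

(b) For some constant $\xi<1$, with probability tending to one, the Step III matrix satisfies
$$\|W_j^Tx\|\le\xi\max_{i\in S}\|W_i^Tx\|$$
for all $j\notin S$ and all $x$ in the column space of $(W_i)_{i\in S}$.

Then (3.3) holds. Moreover, (A4) may be dropped, the tail condition in (B3) may be weakened to finite variance, and (B6) may be weakened to $0\le d_{k1},d_{k2}\le1$.

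*Remark 1. Conditions (C1) and (C2).* By (B5), condition (C1) holds when $\vartheta=1/(2\nu+3)$, for every $\lambda_j$ allowed by (A2). Wu et al. substitute this value of $\vartheta$ just before their (A.9). In the setting of Theorem 1(ii), (C1) says $\vartheta\le1/15$, which is exactly where the failure begins. Condition (C2) is automatic for $\varrho\ge1$, and the original proof differentiates the $f_j$.

*Remark 2. Condition (C3).* The original proof imports eigenvalue bounds from Lemma 3 of Huang, Horowitz, and Wei (2010). That paper assumes that the covariate vector has a density, whereas here it lies on a curve.

Had such bounds been available, they would have implied (C3). Suppose that $c\|b\|\le\|Wb\|\le C\|b\|$ whenever at most $q+s$ blocks are nonzero, and that $\|\psi_j^Tb_j\|_2\le C\|b_j\|$ on $S$, with $C\ge1$. Following Candès, Romberg, and Tao (2006), sort the blocks outside $S$ by decreasing norm into batches $T_1,T_2,\dots$ of size $s$. Then $\|b_{T_{i+1}}\|\le s^{-1/2}\sum_{j\in T_i}\|b_j\|$, so

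$$c\|b_S\|\le\|Wb_{S\cup T_1}\|\le\|Wb\|+Cs^{-1/2}\sum_{j\notin S}\|b_j\|.$$

This gives (3.4) with $\gamma=C^2\sqrt{q/s}/c$, which is below one when $s>qC^4/c^2$.

*Remark 3. The adaptive penalty.* Condition (3.2) implies $mL=o(n)$. Hence, under the irrepresentable condition (b), Theorem 2 covers every printed choice of $\lambda_{k2}$.

Under (a), the range of $\lambda_{k2}$ is (3.2) multiplied by $\sqrt m$. It contains $\lambda_{k2}\asymp\sqrt n$ if $m^2L=o(n)$. The choice $\lambda_{k2}\asymp\sqrt{nm}$ permits $\log p=o(n^{2\varrho/(2\varrho+1)})$, the growth claimed by Wu et al.

The lower limit in (3.2) comes from Corollary 2 of Huang, Horowitz, and Wei (2010). Its derivation takes $\sqrt{mL/n}$ as the error of the initial spline coefficients, whereas their Theorem 1(iii) gives $m\sqrt{L/n}$. These also differ by $\sqrt m$.

## 4. EXAMPLES

In all examples, $[t_0,T]=I=[0,1]$, the times are uniform, and the errors are independent standard normal. The knots are equally spaced, and $\lambda_j=0$, $\varrho=2$, $l=3$, $\nu=6$, $k=1$. We take $K_j=K\sim n^\vartheta$ and assume (3.1). Define

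$$X_1(t)=2^t-1,\qquad F(x)=(1+x)\log2-1.$$

Then $X_1'=1+F(X_1)$ and $\int_0^1F(X_1(t))\,dt=0$.

**Example 1 (two networks, one trajectory).** Take $\vartheta=1/15$, both weights equal to $t(1-t)$, and $G(x)=(1+3x)^{1/2}\log2-1$. For $\theta\in\{1,1/2\}$, consider

$$X_1'=1+\theta F(X_1)+(1-\theta)G(X_2),\qquad X_2'=(X_2+1/3)\log4,\qquad X_1(0)=X_2(0)=0. \tag{4.1}$$

**Example 2 (too many knots).** Take $p=1$, $X_1'=1+F(X_1)$, and $1/15<\vartheta<2/15$. The weights are both $t(1-t)$, as (B6) permits, or both identically one.

**Example 3 (one responding gene among many).** Take $X_1'=1+F(X_1)$, with $X_2,\dots,X_p$ constant. Let $\vartheta=1/15$ and $\log p=o(n^{4/10})$, and let both weights be identically one.

Examples 1 and 2 prove Theorem 1. Example 3 shows that the hypotheses of Theorem 2, in its form with general weights, can hold with $p$ far larger than $n$.

**Proposition 1.** In Example 3, Assumption C and condition (b) hold. Hence (3.3) holds whenever $0<\lambda_{k2}=O(n^{3/5})$.

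## 5. CONCLUDING REMARKS

Under Assumption C, with (a) or (b), the conclusion of Wu et al. follows from a mean square bound for the smoother and one convexity inequality. The dependence among the smoothing errors never has to be analyzed.

Two limitations remain. First, we do not know whether (b) can be dropped in the part of the range (3.2) that (a) does not cover. Second, (C3) is a strong requirement for a single trajectory, and we have verified it only in the simple setting of Example 3. Some condition of this kind is unavoidable, because every function of time is a function of any strictly monotone gene. Observing many trajectories seems the natural way to make such a condition realistic.

## APPENDIX: PROOFS

The letters $c$ and $C$ denote positive constants that may change from line to line. We use three standard facts for a quasi-uniform partition into $N$ intervals and a fixed degree (Schumaker 1981, Chapter 6; DeVore and Lorentz 1993, Chapter 5).

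- (S1) A function of Hölder smoothness $\varrho\le l+1$ is uniformly within $CN^{-\varrho}$ of a spline of degree $l$, with $C$ proportional to its Hölder constant. If $X\in C^{\nu+1}$ and $\nu\ge2$, some spline $s$ of degree $\nu$ has $\|(X-s)^{(i)}\|_\infty\le CN^{i-\nu-1}$ for $i=0,1,2$.
- (S2) On each interval $J$ of the partition, a polynomial $g$ satisfies $\|g'\|_{L^2(J)}\le CN\|g\|_{L^2(J)}$ and $\sup_J|g|\le CN^{1/2}\|g\|_{L^2(J)}$.
- (S3) $\|\sqrt m\,\phi^Tb\|_2\asymp\|b\|$ for all $b\in\mathbb R^m$.

**Lemma A.1.** Let $W$ satisfy the inequalities in (C3), and let $y=Wb^*+e$, where $b^*$ vanishes outside $S$. Let $b^*+\delta$ minimize (2.2), where $v_j\le u$ on $S$, $v_j\ge v$ outside $S$, and $0<u\le v<\infty$. Put $D=2\|e\|+\tau u$. Then

$$\|W\delta\|\le D,\qquad \sum_{j\notin S}\|\delta_j\|\le\frac{D^2}{(1-\gamma)v}.$$

If $v>3BD$, then $\delta_j=0$ for all $j\notin S$.

*Proof.* Put $R=\|W\delta\|$ and $\Sigma=\sum_{j\notin S}\|\delta_j\|$. Compare the criterion at $b^*+\delta$ and at $b^*$, and then use (3.4):

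$$R^2+v\Sigma\le2\|e\|R+u\sum_{j\in S}\|\delta_j\|\le DR+\gamma v\Sigma.$$

Both bounds follow. If $\delta_j\ne0$ for some $j\notin S$, stationarity in that block gives

$$v\le v_j=2\|W_j^T(e-W\delta)\|\le2B(\|e\|+D)\le3BD.\qquad\square$$

**Lemma A.2.** Assume quasi-uniform knots, (A3), (A5), and (B3) with finite variance in place of the tail condition. Drop the index $j$ in (2.1). If $K=o(\sqrt n)$, then

$$\|\hat X-X\|_n+K^{-1}\|\hat X'-X'\|_n=O_p\big(\sqrt{K/n}+K^{-\nu-1}+\lambda K^2/n\big).$$

*Proof.* Let $Q$ and $Q_n$ be the true and empirical distribution functions of the times. Then $\Delta=\sup|Q_n-Q|=O_p(n^{-1/2})$. For a piecewise polynomial $g$ on $N$ intervals, integration by parts and (S2) give, on each interval $J$,

$$\Big|\int_Jg^2\,d(Q_n-Q)\Big|\le2\Delta\Big(\sup_Jg^2+\int_J|gg'|\Big)\le CN\Delta\int_Jg^2.$$

Thus, if $N=o(\sqrt n)$, then with probability tending to one

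$$\|g\|_n\asymp\|g\|_2\quad\text{uniformly over all such }g. \tag{A.1}$$

Take $s$ from (S1) and put $g=\hat X-s$. Let $\Pi$ be the empirical projection onto the spline space. The normal equation for (2.1) in the direction $g$ gives

$$\|g\|_n^2=\langle Y-s,g\rangle_n-\frac\lambda n\int(g''+s'')g''\le\big(\|\Pi\varepsilon\|_n+\|X-s\|_n\big)\|g\|_n+\frac\lambda n\|s''\|_2\|g''\|_2.$$

Here $\mathrm E\|\Pi\varepsilon\|_n^2\le CK/n$, and (S1) gives $\|X-s\|_n\le CK^{-\nu-1}$ and $\|s''\|_2\le C$. By (S2) and (A.1), $\|g''\|_2\le CK^2\|g\|_n$. Hence $\|g\|_n$ has the stated order. Finally, $\|g'\|_n\le CK\|g\|_n$ and $\|X'-s'\|_n\le CK^{-\nu}$. $\square$

***Proof of Theorem 2.*** Put $r_n=\sqrt{m/n}\asymp m^{-\varrho}\asymp n^{-\varrho/(2\varrho+1)}$.

*The regression error.* For $j\in S\cup\{k\}$, (A2) and (B5) give $K_j^{-\nu}=O(n^{-\nu/(2\nu+3)})=O(r_n)$. With (C1), Lemma A.2 therefore shows that $\hat X_j$ and $\hat X_j'$ both have error $O_p(r_n)$ in $\|\cdot\|_n$.

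For $j\in S$, choose a spline $s_j$ with $\|s_j-f_j\|_\infty\le Cr_n$. Define $b_j^*$ by $\psi_j^Tb_j^*=s_j-\bar s_j$, where $\bar s_j=n^{-1}\sum_is_j(\hat X_{ji})$, and put $b_j^*=0$ outside $S$. By (1.1) and (C2), the numbers $z_i=H_i-\mu_k-\sum_{j\in S}s_j(\hat X_{ji})$ satisfy

$$|z_i|\le|\hat X_k'(t_i)-X_k'(t_i)|+C\sum_{j\in S}|\hat X_j(t_i)-X_j(t_i)|+Cr_n.$$

The vector $e=y-Wb^*$ has entries $\{d(t_i)/n\}^{1/2}(z_i-\bar z)$. Neither centering nor weighting increases the norm, so in both steps

$$\|e\|=O_p(r_n). \tag{A.2}$$

In the same way, $\bar s_j=n^{-1}\sum_if_j(X_j(t_i))+O_p(r_n)$. This is $O_p(r_n)$ by (B4) and Chebyshev's inequality. Hence

$$\|\psi_j^Tb_j^*-f_j\|_2=O_p(r_n),\qquad j\in S. \tag{A.3}$$

Each such $f_j$ is Lipschitz, has a zero by (B4), and has $\|f_j\|_\infty\ge c$ by (B2). Its $L^2$ distance from the constants is therefore bounded below. Since $s_j-\sqrt m\,\phi^Tb_j^*$ is constant, (S3) gives $\|b_j^*\|\ge c$ for large $n$.

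Fix $M$, and work on the event that the assumed design inequalities hold and $\|e\|\le Mr_n$ in both steps. Its limiting probability can be made arbitrarily close to one by taking $M$ large. The rest of the argument is deterministic, with $n$ large and constants depending on $M$.

*Step III.* Every $v_j$ equals $\alpha=\lambda_{k1}\sqrt m/n\asymp r_n\sqrt L$. Lemma A.1 with $u=v=\alpha$, followed by (3.4), gives

$$\sum_{j=1}^p\|\tilde b_j-b_j^*\|\le\eta:=Cr_n\sqrt L\to0. \tag{A.4}$$

Under (b), we claim further that $\tilde b_j=0$ outside $S$. Minimize the criterion over vectors supported on $S$, and let $w$ be the residual. Then $2\|W_i^Tw\|\le\alpha$ for $i\in S$. Let $x$ be the projection of $w$ onto the column space of $(W_i)_{i\in S}$. Then $W_i^Tx=W_i^Tw$ on $S$, and $\|w-x\|\le\|e\|$. Since $L\to\infty$,

$$2\|W_j^Tw\|\le\xi\alpha+2BMr_n<\alpha,\qquad j\notin S.$$

The restricted minimizer is thus a global one. All minimizers have the same residual, by strict convexity of the loss in the fitted values. A nonzero block would require $2\|W_j^Tw\|=\alpha$, which proves the claim.

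*Step IV.* By (A.4), the penalties on $S$ are at most $u=C\lambda_{k2}/n=O(r_n)$. Hence $D=O(r_n)$ in Lemma A.1. Under (a), the penalties outside $S$ are at least $v=\lambda_{k2}/(n\eta)$, and

$$v/r_n\asymp\lambda_{k2}/(m\sqrt L)\to\infty.$$

Under (b) they are infinite, and we may take $v=1$. In either case $v\ge u$ and $v>3BD$, so Lemma A.1 gives $\hat b_j=0$ outside $S$. Now (3.4) yields

$$\sum_{j\in S}\|\psi_j^T(\hat b_j-b_j^*)\|_2\le\tau D=O(r_n).$$

With (A.3), this is the rate in (3.3). By (B2), it also shows that every $\hat f_j$, $j\in S$, is nonzero with probability tending to one. $\square$

The remaining proofs concern the examples and are not needed for Theorem 2.

***Proof of Theorem 1(i).*** For both values of $\theta$, the solution of (4.1) is $X_1=2^t-1$, $X_2=(4^t-1)/3$. Indeed, along this curve $F(X_1)=G(X_2)=X_1'-1$, which has mean zero. The second equation takes the form (1.1) after centering. All functions involved are smooth on $[0,1]$, and the choices in Section 4 satisfy Assumptions A and B. The choice $\lambda_{k2}=\sqrt n$ satisfies (3.2).

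The data have the same law in the two systems. However, $\theta=1$ gives $S=\{1\}$ and $f_1=F$, while $\theta=1/2$ gives $S=\{1,2\}$ and $f_1=F/2$. No estimator can converge in probability to both answers. $\square$

***Proof of Theorem 1(ii).*** We use Example 2 and drop the gene index. Put $\kappa=\sqrt{K^3/n}$, so that $r_n\ll\kappa\to0$ and $K^{3/2}\ll m$.

*Preliminary bounds.* Lemma A.2 gives $\|\hat X-X\|_n=O_p(\sqrt{K/n})$. For a spline $g$ in the span of $\phi$, (S2) gives $\|g'\|_\infty\le Cm^{3/2}\|g\|_2$, and $m^3K=o(n)$. The points $X(t_i)$ have a density bounded away from zero and infinity, so (A.1) applies to them. Thus, with probability tending to one and uniformly in $g$,

$$\frac1n\sum_ig(\hat X_i)^2\asymp\|g\|_2^2. \tag{A.5}$$

This holds for $\vartheta=1/15$ as well. In particular, $\|W\|\le C$ and $\|Wb\|\le C\|\psi^Tb\|_2$.

Define $b^*$ and $e$ as in the proof of Theorem 2, with $s_1=F$. Then (A.3) still holds. With $U=\hat X'-X'$, we have $\|e-e^\circ\|=O_p(r_n)$, where $e_i^\circ=\{d(t_i)/n\}^{1/2}\{U(t_i)-\bar U\}$. The proof of Lemma A.2, with (S1) and (S2), shows that $\|U\|_n$ and $\|U\|_2$ are $O_p(\kappa)$, and that $\|U'\|_\infty=O_p(K^{3/2}\kappa)$.

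Apply (S1) to the Lipschitz function $U\circ X^{-1}$. This gives a spline $\sigma$ with $\|\sigma\|_2=O_p(\kappa)$ and

$$\Big[\frac1n\sum_i\{\sigma(\hat X_i)-U(t_i)\}^2\Big]^{1/2}=O_p\big\{K^{3/2}\kappa\,(m^{-1}+\sqrt{K/n})\big\}=o_p(\kappa).$$

Its coefficients provide a vector $b^\circ$ with $\|b^\circ\|=O_p(\kappa)$ and $\|e-Wb^\circ\|=o_p(\kappa)$.

*The claimed rate would make $e$ small.* In Step III, $\|y-W\tilde b\|^2\le\|e\|^2+\alpha\|b^*\|=o_p(1)$. Also $\|y\|^2$ tends in probability to $\int d(t)F(X(t))^2dt>0$. So $\|\tilde b\|\ge c$ with probability tending to one, and the Step IV penalty $v_1$ is $O_p(r_n)$.

Suppose that $\|\hat f-F\|_2=O_p(r_n)$. Then $\|W(\hat b-b^*)\|=O_p(r_n)$. The optimality condition $2\|W^T\{e-W(\hat b-b^*)\}\|\le v_1$ gives $\|W^Te\|=O_p(r_n)$. Therefore

$$\|e\|^2=(W^Te)^Tb^\circ+e^T(e-Wb^\circ)=o_p(\kappa^2). \tag{A.6}$$

*But $e$ is not small.* Condition on times for which (A.1) holds. For any empirically orthonormal basis $(h_a)$ of the Step I spline space, the noise in $\hat X$ is $\sum_a\omega_ah_a$, with $\omega_a$ iid $N(0,1/n)$. Choose a basis containing at least $cK$ rescaled B-splines with disjoint supports $J_a\subset[1/4,3/4]$.

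For these elements, $\int_{J_a}h_a'=0$, and Poincaré's inequality gives $\|h_a'\|_2\ge cK$. Since $d\ge3/16$ on $J_a$, (A.1) shows that for every constant $\beta$,

$$\|d^{1/2}(h_a'-\beta)\|_n^2\ge c\int_{J_a}(h_a'-\beta)^2\ge cK^2.$$

Summing over $a$ gives $\mathrm E\|e^\circ\|^2\ge c\kappa^2$. As $e^\circ$ is Gaussian, $\mathrm E\|e^\circ\|^4\le3(\mathrm E\|e^\circ\|^2)^2$. By the Paley–Zygmund inequality, $\|e^\circ\|^2\ge c\kappa^2/2$ with conditional probability at least $1/12$. This contradicts (A.6). $\square$

***Proof of Proposition 1.*** Conditions (C1) and (C2) are immediate. Put $g_j=\psi_j^Tb_j$.

For $j\ge2$, the variable $n\|\hat X_j-X_j\|_n^2$ is chi-squared with at most $K+7$ degrees of freedom, given the times. A Chernoff bound shows that the maximum over $j$ is $O_p(K+\log p)$. The values $g_j(\hat X_{ji})$ are centered and $g_j(X_j)$ is constant. Hence, by (S2) and (S3),

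$$\|W_jb_j\|\le\|g_j'\|_\infty\|\hat X_j-X_j\|_n\le Cm^{3/2}\|b_j\|\,\|\hat X_j-X_j\|_n.$$

It follows that $B_n:=\max_{j\ge2}\|W_j\|=o_p(1)$.

For $j=1$, we have $g_1=\sqrt m\,\phi^T(b_1-\beta\mathbf 1)$ for some scalar $\beta$, and $\mathbf 1^Tb_1=0$. So (S3) gives $\|b_1\|\le C\|g_1\|_2$. By (A.5), with probability tending to one,

$$\max\{\|b_1\|,\|g_1\|_2\}\le C\|W_1b_1\|\le C\|Wb\|+CB_n\sum_{j\ge2}\|b_j\|.$$

This proves (C3). Finally, for $x=W_1b_1$ we have $\|x\|^2=b_1^TW_1^Tx\le C\|x\|\,\|W_1^Tx\|$. Thus $\|W_j^Tx\|\le CB_n\|W_1^Tx\|$ for $j\ge2$, which proves (b). $\square$
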